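# Why are global Newton methods at best linear over $C^1(\mu,\lambda)$? A short proof of Goldstein's worst-case bound

Claude

*Autonomous unpublished manuscript*

ABSTRACT: 1) A short, self-contained proof is given of Goldstein's theorem that no deterministic algorithm using values and Jacobians converges faster than linearly in the worst case over the class $C^1(\mu,\lambda)$, $\mu<\lambda$. The Nemirovsky–Yudin theorem, on which the original proof rests, is replaced by one cut-off function and the chain rule. 2) In every dimension $n\le\infty$, the proof shows that guaranteeing a reduction of the residual by a factor $\epsilon$ takes at least $\frac1{10}\min(n,\sqrt Q-1)\ln\frac1\epsilon$ steps, where $Q=\lambda/\mu$. This contains Goldstein's rate. The hard maps need not have self-adjoint Jacobians.

KEYWORDS: Global Newton methods, nonlinear equations, lower complexity bounds

Let $H$ be a real Hilbert space of dimension $n$, $1\le n\le\infty$, with inner product $[\,,\,]$. Fix $0<\mu<\lambda$ and put $Q=\lambda/\mu$. The class $C^1(\mu,\lambda)$ consists of the continuously differentiable maps $F:H\to H$ whose derivative is everywhere invertible and satisfies
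$$\mu\|h\|\le\|F'(x)h\|\le\lambda\|h\|\qquad(x,h\in H).$$
On each member of this class a safeguarded Newton method is eventually superlinear. Goldstein (1989, Theorem 2) showed that no algorithm is superlinear uniformly over the class. For $Q\ge2$, every algorithm and every $k$, his bound is
$$\sup_{F\in C^1(\mu,\lambda)}\frac{\|F(x_k)\|}{\|F(x_0)\|}\ \ge\ \frac{e^{-k/(2R)}}{2Q},\qquad R=\frac{cM}{\ln M},\quad M=\min(n,\sqrt Q).\tag{A}$$
Here $c>0$ is a constant, and $R$ may be raised to $c\sqrt Q$ for large $n$ and $Q$ and high accuracy. He deduced (A) from the lower bound of Nemirovsky and Yudin (1979) for strongly convex minimization, which carries the whole difficulty.

Later work gives more explicit constructions in high dimension. Arjevani and Shamir (2016) treat strongly convex functions when Hessians are available. Jang and Ryu (2026) obtain exact bounds for contractions when derivatives of any fixed order are available. They also point out that unsymmetric Jacobians make it easier to hide information, a freedom we use as well. In both papers the dimension must grow with the number of steps. In fixed dimension, Obozov and Gasnikov (2026) use nested cubes to obtain the factor $\min(n,\sqrt Q)$, without the logarithm, for randomized minimization from values and gradients.

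Two ideas below are classical. Building the problem while the algorithm runs, and cutting a box along one coordinate after another, both go back to Nemirovsky and Yudin; see also Nesterov (2004, Chapter 3). Related one-dimensional constructions appear in Sikorski (1982) and Dorn et al. (2026, Appendix D).

The simplification comes from placing the boxes in the *range* of $F$, all centered at $0$, and modifying $F$ by *composition*. At each step we compose with a map that pushes the newest residual out of the next box. At any point, at most one factor in the chain rule differs from the identity. The bounds on the derivative therefore need checking only for a single push.

**ALGORITHMS.** An algorithm is a deterministic rule that generates points $x_1,x_2,\dots$ from a given $x_0$ and a map $F\in C^1(\mu,\lambda)$. We assume only that it is *local*: if a second map in the class agrees with $F$ in a neighborhood of each of $x_0,\dots,x_k$, then the two maps have the same iterates up to and including $x_{k+1}$. Goldstein's algorithms compute $x_{k+1}$ from $F$ and $F'$ at $x_0,\dots,x_k$, so they are local.

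**BOXES.** Put
$$\nu=\min(n,\sqrt Q-1),\qquad m=\lceil\nu\rceil,\qquad \tau=5/\nu,\qquad r=1/(1+\tau).$$
Since $m\le n$, we may choose orthonormal vectors $e_0,\dots,e_{m-1}$. Repeat them periodically, so that $e_{j+m}=e_j$. For $k\ge0$ let
$$P_k=\{y\in H:\ |[y,e_j]|<r^{k+j}\ \text{ for }k\le j<k+m\}.$$
In passing from $P_k$ to $P_{k+1}$, the half-width along $e_k=e_{k+m}$ is multiplied by $r^{m+1}$, and each of the others by $r$. In particular $P_{k+1}\subset P_k$.

**LEMMA 1.** *Given $k\ge0$ and $p\in H$, there is a continuously differentiable $G:H\to H$ such that:*

*(a) $G$ is the identity on an open set containing $H\setminus P_k$;*

*(b) if $G(y)\in P_{k+1}$, then $y\in P_k$, $G'(y)=I$ and $y\ne p$;*

*(c) for all $y$, $G'(y)$ is invertible, and both it and its inverse have norm at most $\sqrt Q$.*

PROOF. Let $d=r^{2k+m+1}$. This is the least half-width of $P_{k+1}$, the one along $e_k$. Doubling it gives a box with half-widths $c_k=2d$ and $c_j=r^{k+1+j}$ for $k<j<k+m$. The gaps $g_j=r^{k+j}-c_j$ between that box and $P_k$ satisfy
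$$g_j=\tau c_j\ge\tau d\quad(j>k),\qquad g_k=\big((1+\tau)^{m+1}-2\big)d\ge(4+\tau)d,\tag{B}$$
the last by Bernoulli's inequality and $m\tau\ge5$. Define
$$\rho(y)=\Big(\sum_{j=k}^{k+m-1}g_j^{-2}\,\big(|[y,e_j]|-c_j\big)_+^2\Big)^{1/2},$$
where $t_+=\max(t,0)$. Then $\rho=0$ on $P_{k+1}+[-d,d]\,e_k$, and $\rho\ge1$ outside $P_k$.

Take a $C^1$ function $\chi:\mathbb R\to[0,1]$ with $|\chi'|\le2$, equal to $1$ below $1/8$ and to $0$ above $7/8$. Since $\rho^2$ is $C^1$ and $\chi$ is constant near $0$, the function $\psi=\chi\circ\rho$ is $C^1$. Choose the sign in $v=\pm d\,e_k$ so that $[p,v]\ge0$, and set
$$G(y)=y+\psi(y)\,v.$$

Statement (a) holds on the open set $\{\rho>7/8\}$.

If $G(y)\in P_{k+1}$, then $y=G(y)-\psi(y)v$ has $\rho(y)=0$. Hence $y\in P_k$, and near $y$ the map $G$ is translation by $v$. Also $y\neq p$, because $|[p+v,e_k]|\ge d$ puts $p+v$ outside $P_{k+1}$. This proves (b).

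By (B), $\rho$ has Lipschitz constant at most $1/(\tau d)$, and at most $1/(4d)$ on lines parallel to $e_k$. So $a=\nabla\psi(y)$ satisfies $\|a\|\,\|v\|\le2/\tau$ and $|[a,v]|\le1/2$. The derivative and its inverse are
$$G'(y)h=h+[a,h]\,v,\qquad G'(y)^{-1}h=h-\frac{[a,h]}{1+[a,v]}\,v.$$
Both have norm at most $1+4/\tau\le1+\nu\le\sqrt Q$. This proves (c). ∎

**THEOREM 1.** *Let $1\le n\le\infty$, $Q>1$ and $\nu=\min(n,\sqrt Q-1)$. For every deterministic local algorithm, every $x_0\in H$ and every $k\ge0$, there is an $F\in C^1(\mu,\lambda)$ with $F(x_0)\ne0$ whose iterates satisfy*
$$\|F(x_i)\|\ \ge\ e^{-10\,i/\nu}\,\|F(x_0)\|\qquad(0\le i\le k).$$

PROOF. Multiplying all maps by a constant, we may assume $\lambda=1/\mu=\sqrt Q$. By induction on $k$ we construct $F_k\in C^1(\mu,\lambda)$, with iterates $x_0,\dots,x_k$, such that

(i) $F_k'(x)=I$ whenever $F_k(x)\in P_k$;

(ii) $F_k(x_0)=r^{m-1}e_{m-1}$, and $F_k(x_i)\notin P_i$ for $0\le i\le k$.

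Start with $F_0(x)=x-x_0+r^{m-1}e_{m-1}$. Given $F_k$, let $x_{k+1}$ be the next iterate of the algorithm on $F_k$. Take $G$ from Lemma 1 with $p=F_k(x_{k+1})$, and put $F_{k+1}=G\circ F_k$. Then
$$F_{k+1}'(x)=G'(F_k(x))\,F_k'(x).$$
If $F_k(x)\notin P_k$, the first factor is $I$ by (a). Otherwise the second is $I$ by (i). So $F_{k+1}\in C^1(\mu,\lambda)$, by (c) and the induction hypothesis. If $F_{k+1}(x)\in P_{k+1}$, both factors are $I$, by (b) and (i). Thus (i) persists.

For $i\le k$ the point $F_k(x_i)$ lies outside $P_i\supset P_k$, so $F_{k+1}=F_k$ near $x_i$ by (a). By locality the iterates on $F_{k+1}$ are again $x_0,\dots,x_{k+1}$. By (b), $F_{k+1}(x_{k+1})=G(p)\notin P_{k+1}$. Thus (ii) persists.

Now take $F=F_k$. The least half-width of $P_i$ is $r^{2i+m-1}$, so (ii) gives
$$\|F(x_i)\|\ge r^{2i+m-1}=r^{2i}\|F(x_0)\|.$$
Finally, $r^2\ge e^{-2\tau}=e^{-10/\nu}$. ∎

**REMARK 1.** Theorem 1 contains (A). It gives that inequality with $R=\nu/20$ and without the divisor $2Q$. For $Q\ge2$ we have $\nu\ge(1-2^{-1/2})M$, whence
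$$R\ge M/70.$$
The expression $M/\ln M$ presupposes $n\ge2$. In that case $\ln M\ge\ln\sqrt2>1/3$, so $R\ge M/(210\ln M)$. If $n\ge\sqrt Q$, then $R\ge\sqrt Q/70$, which is the stronger form of (A). As a step count, the theorem says that guaranteeing $\|F(x_k)\|\le\epsilon\|F(x_0)\|$ over the class requires
$$k\ \ge\ \frac{\nu}{10}\ln\frac1\epsilon .$$

**REMARK 2.** The hard map depends on $k$, as the supremum in (A) allows. This is unavoidable, by the following standard argument. Consider Newton's method with the step factor $t=1,\frac12,\dots$ halved until the new residual is at most $1-t/2$ times the old one.

For fixed $F$ in the class, the length of an accepted step is at most $2/\mu$ times the decrease in $\|F\|$. The accepted points therefore converge. By continuity of $F'$ at their limit, there is a $\delta>0$ such that eventually every trial step shorter than $\delta$ is accepted. The accepted lengths tend to $0$, so eventually no halving occurs. From then on $\|F(x_{k+1})\|=o(\|F(x_k)\|)$.

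**REMARK 3.** The Jacobians constructed above are in general not self-adjoint. So the argument proves Goldstein's theorem without reproving the Nemirovsky–Yudin bound for convex functions. It does work unchanged with $\nu=\min(1,\sqrt Q-1)$. Then $m=1$, the vector $a$ is parallel to $v$, and every Jacobian is self-adjoint with spectrum in $[\mu,\lambda]$. Gradients of strongly convex functions thus also admit no uniformly superlinear algorithm, though the step count obtained in this way does not grow with $Q$ beyond $Q=4$.

**REMARK 4.** Goldstein's report also has a separate upper bound, for maps whose derivative has a known Lipschitz constant $L$. It counts the steps that a version of Smale's method needs to bring $s=L\|F(x)\|/\mu^2$ from its initial value $S$ down to $1/4$.

A short treatment of that task, by a damped Newton method, is already in Polyak and Tremba (2017). By Taylor's formula, the step $x\mapsto x-tF'(x)^{-1}F(x)$ with $0<t\le1$ replaces $s$ by at most $(1-t)s+t^2s^2/2$. With $t=\min(1,1/s)$ this equals $s-\frac12$ for $s\ge1$ and $s^2/2$ for $s\le1$. So $\lceil2S\rceil$ steps suffice. There is no conflict with Theorem 1, where no bound on $L$ is imposed.

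**Comparing the proofs.** Goldstein's proof needs the Nemirovsky–Yudin theorem for algorithms that see Hessians, a passage to potentials, and inequalities converting function values into residuals.

The arguments of Arjevani–Shamir and Jang–Ryu flatten a chain of coupled coordinates, choose each new direction orthogonal to past queries, and then estimate the hidden tail of the solution. For large $Q$, Jang and Ryu obtain a better rate than ours. However, they need $n\ge2k+1$, and neither argument gives (A) for all $k$ in a fixed finite dimension.

Obozov and Gasnikov cover fixed dimension, convex functions and randomized algorithms. They use a smoothed maximum of quadratics, estimates showing which terms are active, and a probabilistic count of the information disclosed. Their algorithms do not see Hessians.

The proof above treats all $n$, all $Q>1$ and all $k$ in one induction. It never locates the root and never sums perturbations. Its only substantive estimates are (B) and the norm bounds for a rank-one change of the identity.

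## Bibliography

Y. Arjevani and O. Shamir (2016) Oracle complexity of second-order methods for finite-sum problems. arXiv:1611.04982.

Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa and A. Gasnikov (2026) Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345.

A. A. Goldstein (1989) How good are global Newton methods? Part 1. Report NPS-53-89-010, Naval Postgraduate School, Monterey.

U. Jang and E. K. Ryu (2026) Higher-order derivatives do not accelerate the computation of fixed points. arXiv:2607.05947.

A. S. Nemirovsky and D. B. Yudin (1979) Problem Complexity and Method Efficiency in Optimization. English translation, Wiley, 1983.

Yu. Nesterov (2004) Introductory Lectures on Convex Optimization. Kluwer.

M. Obozov and A. Gasnikov (2026) Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288.

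B. Polyak and A. Tremba (2017) Solving underdetermined nonlinear equations by Newton-like method. arXiv:1703.07810.

K. Sikorski (1982) Bisection is optimal. Numer. Math. 40, 111–117.
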